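\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}

\newtheorem{theor}{Theorem}
\newtheorem{cor}[theor]{Corollary}
\newtheorem*{claim*}{Claim}
\theoremstyle{definition}
\newtheorem{defin}[theor]{Definition}
\newtheorem{rem}[theor]{Remark}

\title{Universal Keys under Perturbation: Phase Retrieval versus Permutation Invariant Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For matrices with two rows the sorting encoder is equivalent to real phase retrieval, so its injectivity survives small perturbations of the key. We determine what happens for $n$ rows. Universal keys form an open set in all dimensions if and only if $n\le 3$, and the optimal lower Lipschitz constant is continuous in the key in all dimensions if and only if $n\le 2$. The failure is exponentially large: a key can separate all clouds of $3\cdot 2^{n-3}-1$ points while keys arbitrarily close to it confuse two clouds of $n$ points. This is optimal for $n=3,4$, and optimal up to a factor $4/3$ for larger $n$.
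\end{abstract}

\section{Introduction}

Finite dimensional phase retrieval is robust in two senses. It tolerates errors in the data, because an injective analysis map is bi-Lipschitz \cite{bcmn,balwan}. It also tolerates errors in the frame, because every frame close enough to a phase retrievable one is again phase retrievable. In the real case the second fact follows from the complement property of \cite{bce}, and in the complex case it was proved in \cite{balan13}. It allows a frame that has been certified once to be rounded, or to be implemented inexactly.

We study the second kind of robustness for the sorting encoder of \cite{bhs}. Let $S_n$ act on $\R^{n\times d}$ by permuting rows. The orbits carry the metric
\[
\dd([X],[Y])=\min_{P\in S_n}\norm{X-PY},
\]
where matrix norms are Frobenius norms. A \emph{key} is a matrix $A\in\R^{d\times D}$ with columns $a_1,\dots,a_D$. It defines the encoder $\beta_A(X)={\downarrow}(XA)$, where $\downarrow$ sorts every column in decreasing order. The optimal lower Lipschitz constant of the encoder is
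\[
L_n(A)=\inf\left\{\frac{\norm{\beta_A(X)-\beta_A(Y)}}{\dd([X],[Y])}~:~X,Y\in\R^{n\times d},\ [X]\ne[Y]\right\}.
\]

\begin{defin}
A key $A$ is \emph{universal for $n$ rows} if $\beta_A$ is injective on $\R^{n\times d}/S_n$. It is \emph{stably universal for $n$ rows} if all keys in some neighborhood of $A$ are universal for $n$ rows.
\end{defin}

The first kind of robustness holds for every $n$: if $A$ is universal, then $L_n(A)>0$ \cite[Theorem 3.10]{bhs}. This has since been extended to large classes of piecewise linear invariant maps \cite{btw,fsw,tsou}.

For $n=2$, Balan and Tsoukanis \cite{bt} identified the universal keys with the phase retrievable frames, and proved that
\begin{equation}\label{eq:L2}
L_2(A)=\min_{I\subset[D]}\sqrt{\sigma_d^2(A[I])+\sigma_d^2(A[I^c])}.
\end{equation}
Here $\sigma_d(A[I])$ is the $d$-th singular value of the submatrix with columns in $I$, taken to be zero if $|I|<d$. Phase retrieval fails exactly when, for some $I$, neither $A[I]$ nor $A[I^c]$ has rank $d$ \cite{bce}. By the Eckart--Young theorem, \eqref{eq:L2} therefore says that \emph{$L_2(A)$ is the distance from $A$ to the set of non-universal keys}. For two rows, one number measures both kinds of robustness. It is natural to ask whether a positive lower Lipschitz constant still protects against errors in the key when $n>2$, and if not, what does.

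\begin{defin}
Let $M(n)$ be the least $m$ such that every key, of any size $d\times D$, that is universal for $m$ rows is stably universal for $n$ rows.
\end{defin}

Work on $n>2$ has concentrated on the size of the key and on the distortion of the encoder. Every full spark key with $D\ge n(d-1)+1$ is universal \cite{renyi,hsw}, \cite[Theorem 4]{dwtlb}, where \emph{full spark} means that any $d$ columns are linearly independent. Such keys are stably universal. Far fewer generic columns suffice when $n$ is large \cite{mps,ls}. For fixed $(n,d,D)$, either almost every key is universal or almost none is \cite[Theorem 1.4]{ls}. In discrete tomography, \cite{dp} treats discrete perturbations of special sets of four lattice directions on a bounded grid. These results do not describe the neighborhood of an arbitrary universal key, and to our knowledge that question has not been raised.

This paper shows that
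\[
M(2)=2,\qquad M(3)=3,\qquad M(4)=6,\qquad 3\cdot2^{n-3}\le M(n)\le 2^{n-1}\quad(n\ge3),
\]
and that $L_n$ can be discontinuous for every $n\ge3$.

\section{Main Results}

We first recall the switching components of discrete tomography (see \cite{bl,mps} and \cite[Section 2]{ls}), written here as exponential sums. An \emph{exponential sum} on a Euclidean space is a finite sum $F(a)=\sum_p c_pe^{\ip{p}{a}}$ with distinct frequencies $p$ and integer coefficients $c_p$. Its \emph{mass} is $|F|=\sum_p|c_p|$. A linear substitution does not increase the mass. If $F\neq0$ and $v\ne0$, then $F(a)(1-e^{\ip va})$ is nonzero, has mass at most $2|F|$, and vanishes on $v^\perp$.

To matrices $X,Y\in\R^{m\times d}$ with rows $x_i,y_i$ we associate
\[
F_{X,Y}(a)=\sum_{i=1}^m\big(e^{\ip{y_i}{a}}-e^{\ip{x_i}{a}}\big).
\]
Distinct exponentials are linearly independent. Hence $[X]=[Y]$ if and only if $F_{X,Y}=0$, and ${\downarrow}(Xa)={\downarrow}(Ya)$ if and only if $F_{X,Y}$ vanishes on the line $\R a$. Every $F$ with $F(0)=0$ and $|F|\le 2m$ is of the form $F_{X,Y}$. Call a nonzero exponential sum a \emph{ghost} of $A$ if it vanishes on all the lines $\R a_k$. Then
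\begin{equation}\label{eq:ghost}
A\text{ is universal for $m$ rows}\iff A\text{ has no ghost of mass at most }2m .
\end{equation}
In particular, a key that is universal for $m$ rows is universal for fewer rows.

Our main result is the following.

\begin{theor}\label{th:jump}
Let $n\ge3$ and $d\ge 2n-2$. There exist $D$ and $A,W\in\R^{d\times D}$ such that:
\begin{enumerate}
\item $A$ is universal for $3\cdot2^{n-3}-1$ rows;
\item for every $t\ne0$, the key $A+tW$ is not universal for $n$ rows.
\end{enumerate}
\end{theor}

\begin{rem}
For $n=4$ the proof gives a $6\times165$ key whose encoder is bi-Lipschitz on clouds of five points, while arbitrarily close keys confuse two clouds of four points. For $n=20$ these two numbers are $393215$ and $20$. There is no conflict with the bi-Lipschitz property, because the two confused clouds merge as $t\to0$. In the limit they leave $n$ dipoles that $A$ cannot see. The main point of the proof is that these dipoles cannot be replaced by a small number of ordinary points.
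\end{rem}

\begin{proof}[Proof of Theorem \ref{th:jump}]
Let $\one=(1,\dots,1)\in\R^n$ and $\R^n_0=\one^\perp$. The key will be sampled from the set
\[
N_n=\Big\{(z,h)\in\R^n\times\R^n_0~:~\sum_{i:\,z_i=c}h_i=0\ \text{ for every }c\in\R\Big\}.
\]
Equivalently, $(z,h)\in N_n$ if there is a partition of $[n]$ such that, on each block, $z$ is constant and $h$ sums to zero.

\step{1) The key.}
Identify $\R^d$ isometrically with $\R^n_0\times\R^n_0\times\R^{d-2n+2}$, with coordinates $(z,h,v)$. For each partition $\pi$ of $[n]$, choose a permutation matrix $P_\pi$ whose cycles are the blocks of $\pi$, and put
\[
V_\pi=\{(z,h,v)~:~P_\pi z=z,\ \ h\in\operatorname{range}(P_\pi-I)\}.
\]
The two conditions say that $z$ is constant and $h$ sums to zero on each block. Thus $\dim V_\pi=d-n+1$, and the union of the $V_\pi$ consists of all $(z,h,v)\in\R^d$ with $(z,h)\in N_n$.

Fix $m\ge1$. In each $V_\pi$ choose a full spark frame of $V_\pi$ with $m(d-n)+1$ vectors, and let $A$ have all these vectors as columns. Suppose that $X,Y\in\R^{m\times d}$ and $\beta_A(X)=\beta_A(Y)$. Apply the full spark theorem quoted in the Introduction inside $V_\pi$. It shows that the rows of $X$ and of $Y$ have the same multiset of orthogonal projections onto $V_\pi$. Therefore
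\begin{equation}\label{eq:vanish}
\beta_A(X)=\beta_A(Y)\ \Longrightarrow\ F_{X,Y}\text{ vanishes on every }V_\pi .
\end{equation}

\step{2) The perturbation.}
For a column $a_k=(z^k,h^k,v^k)$ chosen in $V_\pi$, pick $w^k\in\R^n_0$ with $(P_\pi-I)w^k=h^k$. Let $(w^k,0,0)$ be the $k$-th column of $W$. Define $X_0,Y_t\in\R^{n\times d}$, as linear maps $\R^d\to\R^n$, by
\begin{equation}\label{eq:pair}
X_0(z,h,v)=z,\qquad Y_t(z,h,v)=z+th .
\end{equation}
The $k$-th column $a=(z^k+tw^k,h^k,v^k)$ of $A+tW$ satisfies
\[
P_\pi X_0a=P_\pi(z^k+tw^k)=z^k+tw^k+th^k=Y_ta .
\]
So $\beta_{A+tW}(X_0)=\beta_{A+tW}(Y_t)$. For $t\ne0$ the rows of $Y_t$ depend on $h$ and those of $X_0$ do not, so $[X_0]\ne[Y_t]$. This proves the second assertion.

The first assertion rests on the following bound.

\begin{claim*}
Let $n\ge2$. Every nonzero exponential sum $F$ on $\R^n\times\R^n_0$ that vanishes on $N_n$ has $|F|\ge3\cdot2^{n-2}$.
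\end{claim*}

Assume the Claim, take $m=3\cdot2^{n-3}-1$, and let $X,Y\in\R^{m\times d}$ satisfy $\beta_A(X)=\beta_A(Y)$. Write $F_{X,Y}=\sum_\omega e^{\ip\omega v}F_\omega(z,h)$. Extend each $F_\omega$ to $z\in\R^n$ by composing with the orthogonal projection onto $\R^n_0$. The set $N_n$ is invariant under $z\mapsto z+c\one$, so by \eqref{eq:vanish} each $F_\omega$ vanishes on $N_n$. Its mass is at most $2m<3\cdot2^{n-2}$, hence $F_\omega=0$. Thus $[X]=[Y]$.

It remains to prove the Claim, which we do by induction on $n$.

\step{3) Two ways of lowering $n$.}
Write
\[
F(z,h)=\sum_{(f,g)\in S}c(f,g)\,e^{\ip fz+\ip gh},\qquad S\subset\R^n\times(\R^n/\R\one),
\]
with $c\neq0$ on $S$, and put $S_f=\{g:(f,g)\in S\}$. The differences $g_j-g_i$ are well defined. Since $N_n$ contains the subspaces $\{h=0\}$ and $\{z=0\}$,
\begin{equation}\label{eq:zero}
\sum_g c(f,g)=0\ \text{ for every }f,\qquad \sum_f c(f,g)=0\ \text{ for every }g .
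\end{equation}
So at least two different $f$ occur in $S$, and for each $f$ that occurs,
\begin{equation}\label{eq:double}
|F|\ge2|S_f|\ge4 .
\end{equation}
This settles $n=2$. Now let $n\ge3$.

(i) \emph{Deleting an index $i$.} Let $z',h'$ be $z,h$ without their $i$-th entries. On the hyperplane $h_i=0$ we have
\[
F=\sum_\lambda e^{\lambda z_i}F_{i,\lambda}(z',h'),
\]
where $F_{i,\lambda}$ collects the terms with $f_i=\lambda$. If $(z',h')\in N_{n-1}$, then $(z,h)\in N_n$ for every value of $z_i$. Hence each $F_{i,\lambda}$ vanishes on $N_{n-1}$.

(ii) \emph{Merging two indices $i<j$.} Let $z',h'$ be $z,h$ without their $j$-th entries, and with $h_i$ replaced by $h_i+h_j$. Then $(z',h',h_j)$ are coordinates on the hyperplane $z_i=z_j$, and there
\[
F=\sum_\lambda e^{\lambda h_j}F_{ij,\lambda}(z',h'),
\]
where $F_{ij,\lambda}$ collects the terms with $g_j-g_i=\lambda$. If $(z',h')\in N_{n-1}$, then $(z,h)\in N_n$ for every value of $h_j$. Hence each $F_{ij,\lambda}$ vanishes on $N_{n-1}$.

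In each of these decompositions the masses of the pieces add up to at most $|F|$. If one of them has two nonzero pieces, the induction hypothesis gives $|F|\ge2\cdot3\cdot2^{n-3}$, as required. So we may assume that there are numbers $\lambda_i$ and $\lambda_{ij}$ such that $F_{i,\lambda}=0$ for $\lambda\ne\lambda_i$ and $F_{ij,\lambda}=0$ for $\lambda\ne\lambda_{ij}$.

\step{4) The remaining case.}
Let $B(f)=\{i:f_i\ne\lambda_i\}$. Let $G(g)$ be the graph on $[n]$ in which $i<j$ are adjacent when $g_j-g_i\ne\lambda_{ij}$. A term of $F$ that belongs to a zero piece must have the same frequency on the corresponding hyperplane as some other term. This gives two moves from any $(f,g)\in S$:
\begin{itemize}
\item[(M1)] if $i\in B(f)$, then $(f,g+te_i)\in S$ for some $t\neq0$;
\item[(M2)] if $ij$ is an edge of $G(g)$, then $(f+t(e_i-e_j),g)\in S$ for some $t\ne0$.
\end{itemize}
The move (M1) turns every non-edge at $i$ into an edge, and does not affect the pairs that avoid $i$. Call a nonempty set $K\subset[n]$ \emph{$g$-connected} if it induces a connected subgraph of $G(g)$. Suppose that $(f,g)\in S$ and that $K$ is $g$-connected. We make two observations.

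(a) \emph{For every $B\subset B(f)$ there is $(f,g')\in S$ such that $K\cup B$ is $g'$-connected.} Add the elements $i\in B\setminus K$ one at a time. If $i$ has no neighbor in the set built so far, first apply (M1) at $i$.

(b) \emph{For every $r\in K$ there is $(f',g)\in S$ with $B(f')\supset K\setminus\{r\}$.} Take a spanning tree of $K$ rooted at $r$, and visit the vertices $i\ne r$ in order of decreasing depth. If currently $f_i=\lambda_i$, apply (M2) to the edge from $i$ to its parent. After this visit $f_i\ne\lambda_i$, and no later step changes $f_i$.

Now choose $K$ of maximal size among the sets that are $g$-connected for some $g$ occurring in $S$, and fix such a $g$. Two different $f$ occur, so some $B(f)$ is nonempty, and (a) applied to a singleton gives $|K|\ge2$. By maximality, $G(g)$ has no edge between $K$ and $K^c$.

Let $r\in K$. By (b) there is $(f,g)\in S$ with $B(f)\supset K\setminus\{r\}$. Pick $i\in K\setminus\{r\}$ and apply (M1) at $i$. This makes $i$ adjacent to all of $K^c$, so $K^c\cup\{i\}$ becomes connected. By (a) with $B=K\setminus\{r\}$,
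\begin{equation}\label{eq:conn}
[n]\setminus\{r\}\text{ is $g'$-connected for some $g'$ occurring in }S .
\end{equation}
Hence $|K|\ge n-1$. If $r\notin K$, then $K=[n]\setminus\{r\}$. So \eqref{eq:conn} holds for every $r\in[n]$. By (b) again, for every pair $r\ne r'$ some $f$ occurring in $S$ satisfies
\begin{equation}\label{eq:pairs}
B(f)\supset[n]\setminus\{r,r'\}.
\end{equation}

We finish with a standard count. Let $u_1,\dots,u_k$ be linearly independent. If a nonempty finite set contains, with each of its points $g$, a second point on each line $g+\R u_j$, then it has at least $2^k$ points. Indeed, a linear functional that vanishes on $u_1,\dots,u_{k-1}$ but not on $u_k$ takes at least two values on the set, and induction applies to each level set. Any $n-1$ of the vectors $e_i$ are independent modulo $\one$. So (M1) gives, for each $f$ occurring in $S$,
\[
|S_f|\ge2^{\min(|B(f)|,\,n-1)}.
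\]
If some such $f$ has $|B(f)|\ge n-1$, then $|F|\ge2^n$ by \eqref{eq:double}. Otherwise equality holds in \eqref{eq:pairs}, so different pairs give different $f$, and
\[
|F|\ge\binom n2 2^{n-2}\ge3\cdot2^{n-2}.
\]
This proves the Claim and the theorem.
\end{proof}

\begin{cor}\label{cor:notopen}
Let $n\ge4$ and $d\ge2\lceil\log_2n\rceil+2$. For some $D$, the keys in $\R^{d\times D}$ that are universal for $n$ rows do not form an open set, and $L_n$ is discontinuous on $\R^{d\times D}$.
\end{cor}

Indeed, apply Theorem \ref{th:jump} with $n'=\lceil\log_2n\rceil+2$, which satisfies $n'\le n\le3\cdot2^{n'-3}-1$. Then $L_n(A)>0$, while $L_n(A+tW)=0$ for all $t\ne0$.

\begin{rem}
The same failure occurs for the max filter banks of \cite{cimp}. The max filter with template $(e_1+\dots+e_j)a_k^T$ returns the sum of the $j$ largest entries of $Xa_k$. The bank of these $nD$ filters differs from $\beta_A$ by an invertible linear map. Hence injectivity of a max filter bank is not an open condition on its templates, already for $S_4$ acting on $\R^{4\times6}$.
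\end{rem}

The next result shows that Theorem \ref{th:jump} is close to optimal, and that three rows are exceptional.

\begin{theor}\label{th:stable}
Let $n\ge2$. Put $m_3=3$, $m_4=6$, and $m_n=2^{n-1}$ for the other values of $n$. If $A$ is universal for $m_n$ rows, then there are $\varepsilon,c>0$ such that $L_n(A')\ge c$ whenever $\norm{A'-A}<\varepsilon$. In particular, $A$ is stably universal for $n$ rows.
\end{theor}

\begin{rem}
With $2^{n-1}$ in place of $m_n$, the last assertion follows from two classical arguments, which appear in the proofs of \cite[Theorems 4 and 5]{dwtlb}. A key that is not universal for $n$ rows has its columns in a union of $n$ hyperplanes. This condition passes to limits, and it yields a ghost of mass at most $2^n$. The uniform Lipschitz bound and the values $3$ and $6$ need more. We use a compactness argument, as \cite{bhs} does for a fixed key.
\end{rem}

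\begin{proof}[Proof of Theorem \ref{th:stable}]
The columns of $A$ span $\R^d$, since $A$ is universal. Suppose that the conclusion fails. We construct a ghost of $A$ of mass at most $2m_n$, which contradicts \eqref{eq:ghost}.

\step{1) Clusters.}
There are keys $A^\nu\to A$ and matrices $X^\nu,Y^\nu\in\R^{n\times d}$ with
\[
\dd([X^\nu],[Y^\nu])=\norm{X^\nu-Y^\nu}=1,\qquad \beta_{A^\nu}(X^\nu)-\beta_{A^\nu}(Y^\nu)\to0 .
\]
We pass to subsequences freely. Then $y_i^\nu-x_i^\nu\to\eta_i$, and there are permutations $\rho_k$, independent of $\nu$, with $\ip{y^\nu_i-x^\nu_{\rho_k(i)}}{a_k^\nu}\to0$. Hence
\begin{equation}\label{eq:cyc}
\ip{x^\nu_{\rho_k(i)}-x_i^\nu}{a_k^\nu}\longrightarrow\ip{\eta_i}{a_k}.
\end{equation}
The set $J=\{i:\eta_i\ne0\}$ is nonempty. Delete the indices outside $J$ from the cycles of each $\rho_k$. Summing \eqref{eq:cyc} along the deleted stretches shows that \eqref{eq:cyc} still holds for the resulting permutations of $J$.

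For $i,j\in J$ we may assume that $x_j^\nu-x_i^\nu$ either converges, or tends to infinity with a limiting unit direction $u_{ij}$. The first alternative is an equivalence relation on $J$. Call its classes \emph{clusters}, and let $r$ be their number. The vector $u_{ij}$ depends only on the clusters of $i$ and $j$.

Let $C$ be a cycle of $\rho_k$. By \eqref{eq:cyc}, $\ip{x_j^\nu-x_i^\nu}{a_k^\nu}$ is bounded for $i,j\in C$. Summing \eqref{eq:cyc} over $C$, and dividing this bounded quantity by $\norm{x_j^\nu-x_i^\nu}$, we get respectively
\begin{equation}\label{eq:limit}
\sum_{i\in C}\ip{\eta_i}{a_k}=0,\qquad \ip{u_{ij}}{a_k}=0\ \text{ for $i,j\in C$ in different clusters.}
\end{equation}

Let $K$ be a cluster. Fix $i_0\in K$, put $\xi_i=\lim(x_i^\nu-x_{i_0}^\nu)$ for $i\in K$, and set
\[
F_K(a)=\sum_{i\in K}\big(e^{\ip{\xi_i+\eta_i}{a}}-e^{\ip{\xi_i}{a}}\big).
\]
The identity is an optimal matching between the rows of $X^\nu$ and $Y^\nu$. It remains optimal on $K$, and in the limit. So the squared distance between the clouds $(\xi_i)_{i\in K}$ and $(\xi_i+\eta_i)_{i\in K}$ is $\sum_{i\in K}\norm{\eta_i}^2>0$, and $F_K\ne0$.

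If $\rho_k(K)=K$, then $F_K$ vanishes on $\R a_k$ by \eqref{eq:cyc}. If not, \eqref{eq:limit} gives $a_k\perp u_{ij}$ for some $i\in K$ and $j\in J\setminus K$. These vectors $u_{ij}$ lie on $\ell\le r-1$ distinct lines $\R v_1,\dots,\R v_\ell$. Therefore
\begin{equation}\label{eq:prod}
F_K(a)\prod_{j=1}^\ell\big(1-e^{\ip{v_j}{a}}\big)
\end{equation}
is a ghost of $A$ of mass at most $2^{\ell+1}|K|$. Since $\ell\le n-|K|$ and $|K|\le2^{|K|-1}$, this mass is at most $2^n$. The theorem follows for $n\ne3,4$.

\step{2) Reduction to $N_n$ for $n=3,4$.}
If $r<n$, take $K$ to be a smallest cluster. Then \eqref{eq:prod} has mass at most $2^r\lfloor n/r\rfloor\le2n$, and we are done. So let $r=n$, which means that $J=[n]$ and all clusters are singletons. If $u_{ij}=\pm u_{il}$ for some distinct $i,j,l$, take $K=\{i\}$. Then \eqref{eq:prod} has mass at most $2^{n-1}\le2n$, and we are done again.

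Otherwise let $\zeta_i=\lim\,(x_i^\nu-x_1^\nu)/R_\nu$, where $R_\nu$ is the diameter of the set of rows of $X^\nu$. The $\zeta_i$ are not all equal. They are in fact distinct, because $\zeta_j=\zeta_l\ne\zeta_i$ with $j\neq l$ would give $u_{ij}=u_{il}$. So $u_{ij}$ is parallel to $\zeta_j-\zeta_i$.

Let $Z,H\in\R^{n\times d}$ have rows $\zeta_i$ and $\eta_i$. By \eqref{eq:limit}, $\sum_i\eta_i$ is orthogonal to every $a_k$, hence zero. Also by \eqref{eq:limit}, $(Za_k,Ha_k)\in N_n$ for every $k$. Consequently, if an exponential sum $\Phi$ vanishes on $N_n$, then for every $s\in\R$,
\begin{equation}\label{eq:pull}
F(a)=\Phi(sZa,Ha)
\end{equation}
is either zero or a ghost of $A$ of mass at most $|\Phi|$.

\step{3) The case $n=3$.}
Take
\begin{equation}\label{eq:Phi3}
\Phi_3(z,h)=e^{z_1}(e^{h_1}-1)+e^{z_2}(e^{h_1+h_2}-e^{h_1})+e^{z_3}(1-e^{h_1+h_2}).
\end{equation}
It vanishes if $h=0$, if $z_1=z_2=z_3$, and if $z_i=z_j$ and $h_l=0$ with $\{i,j,l\}=[3]$. So it vanishes on $N_3$. In \eqref{eq:pull}, the frequencies of the $i$-th summand stay at a bounded distance from $s\zeta_i$. For large $s$ the three summands therefore have no common frequency. The first one is nonzero because $\eta_1\ne0$. We obtain a ghost of mass at most $6$.

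\step{4) The case $n=4$.}
Put $p=Tz$ and $q=Th$, where
\[
T=\begin{bmatrix}1&-1&-1&1\\-1&1&-1&1\\-1&-1&1&1\end{bmatrix},
\]
and take the following exponential sum of mass $12$:
\[
\Phi_4=4\big(\sinh q_1\,\sinh(p_1+q_2)+\sinh q_2\,\sinh(p_2-q_1)+\sinh q_3\,\sinh p_3\big).
\]
We have $T\one=0$, and $T/2$ is an isometry from $\R^4_0$ onto $\R^3$. So the $15$ partitions of $[4]$ correspond to the conditions $p\in E$, $q\in E^\perp$, where $E$ is one of the following: $\{0\}$, the three coordinate axes, the four lines $\R(\pm1,\pm1,1)$, the six planes $p_i=\pm p_j$, or $\R^3$.

The function $\Phi_4$ is invariant when the rotation $(p_1,p_2,p_3)\mapsto(p_2,-p_1,p_3)$ is applied to both $p$ and $q$. To see that it vanishes on $N_4$, it is thus enough to check these cases.
\begin{itemize}
\item If $q=0$, or if $p=(\theta,0,0)$ and $q_1=0$, all three products vanish.
\item If $p=0$, or if $p=(0,0,\theta)$ and $q_3=0$, or if $p_1=p_2$ and $q=(\theta,-\theta,0)$, the first two products cancel and the third vanishes.
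\item If $p_1=p_3$ and $q=(\theta,0,-\theta)$, the first and third products cancel and the second vanishes.
\item If $p=(\theta,\theta,\theta)$ and $q_1+q_2+q_3=0$, then
\begin{align*}
\tfrac12\Phi_4={}&\big[\cosh(\theta-q_3)-\cosh(\theta-q_1+q_2)\big]+\big[\cosh(\theta-q_1+q_2)-\cosh(\theta+q_3)\big]\\
&+\big[\cosh(\theta+q_3)-\cosh(\theta-q_3)\big]=0 .
\end{align*}
\end{itemize}

Let $P_j$ and $Q_j$ be the rows of $TZ$ and $TH$. Since the $\zeta_i$ are distinct, $P_i\ne\pm P_j$ for $i\ne j$. In particular at most one $P_j$ is zero. In \eqref{eq:pull}, the frequencies of the $j$-th product stay at a bounded distance from $\pm sP_j$. For large $s$ the three products therefore have no common frequency, and the $j$-th one is nonzero if $P_j\ne0$ and $Q_j\ne0$. We obtain a ghost of mass at most $12$, unless two of the $Q_j$ are zero.

In that last case the columns of $H$ are multiples of a single row of $T$. So two of the $\eta_j$ equal $\eta_1$, and the other two, say $\eta_j$ and $\eta_l$, equal $-\eta_1$. Apply \eqref{eq:limit} to the cycle of $\rho_k$ containing $1$. It shows that each $a_k$ is orthogonal to one of $\eta_1,u_{1j},u_{1l}$. The product of the three corresponding factors $1-e^{\ip va}$ is a ghost of mass at most $8$.
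\end{proof}

\begin{cor}\label{cor:M}
We have $M(2)=2$, $M(3)=3$, $M(4)=6$, and $3\cdot2^{n-3}\le M(n)\le2^{n-1}$ for all $n\ge3$. The keys that are universal for $n$ rows form an open set for all $d$ and $D$ if and only if $n\le3$.
\end{cor}

\begin{cor}\label{cor:generic}
If one key in $\R^{d\times D}$ is universal for three rows, then almost every key in $\R^{d\times D}$ is.
\end{cor}

Corollary \ref{cor:M} combines Theorems \ref{th:jump} and \ref{th:stable}. For $M(2)>1$, note that a basis of $\R^2$ is universal for one row but not for two. Corollary \ref{cor:generic} follows from openness and the zero--one law of \cite{ls} quoted in the Introduction. That paper asks whether a special key can be universal with fewer columns than almost every key needs. For three rows it cannot.

Although universality is stable for three rows, the value of the Lipschitz constant is not.

\begin{theor}\label{th:disc}
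For every $\varepsilon>0$ there are $A,W\in\R^{4\times21}$ such that
\[
L_3(A)\ge1-\varepsilon,\qquad L_3(A+tW)\le\frac{\sqrt3}{2}\quad\text{for all }t\ne0 .
\]
\end{theor}

\begin{rem}
Together with \eqref{eq:L2} and Corollary \ref{cor:notopen}, this shows that $L_n$ is continuous for all $d$ and $D$ if and only if $n\le2$. In particular, for $n\ge3$ there is no general formula for $L_n$ that, like \eqref{eq:L2}, combines singular values of submatrices of $A$ by finitely many continuous operations.
\end{rem}

\begin{proof}[Proof of Theorem \ref{th:disc}]
Identify $\R^4$ isometrically with $\R^3_0\times\R^3_0$. Let $A',W'\in\R^{4\times20}$ be the matrices of steps 1 and 2 in the proof of Theorem \ref{th:jump}, for $n=3$, $d=4$ and $m=3$. For a large number $R$ put
\[
A=[\,RA'\ \ b\,],\quad W=[\,RW'\ \ w\,],\quad b=\big((-1,-1,2),(0,1,-1)\big),\quad w=\big((\tfrac14,-\tfrac14,0),0\big).
\]

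\step{1) The perturbed keys.}
The pair \eqref{eq:pair} has $\dd([X_0],[Y_t])^2=2t^2$, and it is confused by $R(A'+tW')$. The last column of $A+tW$ gives
\[
X_0(b+tw)=\big(-1+\tfrac t4,\,-1-\tfrac t4,\,2\big),\qquad Y_t(b+tw)=\big(-1+\tfrac t4,\,-1+\tfrac{3t}4,\,2-t\big).
\]
After the first two entries of one vector are exchanged, the squared distance between them is $3t^2/2$. Sorting gives an optimal matching, so $L_3(A+tW)^2\le3/4$.

\step{2) The pairs confused by $A'$.}
Let $X,Y\in\R^{3\times4}$ satisfy $\beta_{A'}(X)=\beta_{A'}(Y)$ and $[X]\ne[Y]$. By \eqref{eq:vanish} and the Claim, $F=F_{X,Y}$ has mass exactly $6$. Write its frequencies as $(f,g)$ with $f\in\R^3_0$ and $g\in\R^3/\R\one$. Its coefficients satisfy \eqref{eq:zero}.

If only two values of $f$ occurred, \eqref{eq:zero} would make the mass a multiple of $4$. So three values occur, each with coefficients $+1$ and $-1$. The same holds for $g$. Hence
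\[
F=\sum_{i\in\mathbb Z/3}e^{\ip{f^i}{z}}\big(e^{\ip{g^i}{h}}-e^{\ip{g^{i-1}}{h}}\big)
\]
with distinct $f^i$ and distinct $g^i$. For each $l\in[3]$, $F$ vanishes when $z\in\R(e_l-\frac13\one)$ and $h_l=0$. Therefore:
\begin{equation}\label{eq:odd}
\text{if $f^i_l$ differs from both $f^{i-1}_l$ and $f^{i+1}_l$, then }g^i-g^{i-1}\in\R e_l .
\end{equation}

Suppose that the three numbers $f^i_l$ are distinct for some $l$. Then all three differences $g^i-g^{i-1}$ are nonzero multiples of $e_l$. By \eqref{eq:odd}, the $f^i$ agree in both of the other coordinates, so they coincide, a contradiction. Nor can the three numbers be equal, since the $f^i$ would then be distinct in another coordinate.

So for each $l$, two of the numbers $f^i_l$ have a common value $\varphi_l$, and the third, with index $i(l)$, is different. By \eqref{eq:odd}, $g^{i(l)}-g^{i(l)-1}=\tau_le_l$ with $\tau_l\neq0$. Hence $l\mapsto i(l)$ is a bijection, and $f^{i(l)}=\varphi+s_le_l$ for some $s_l$. The $s_l$ have a common value $s$ because each $f^i\in\R^3_0$. The $\tau_l$ have a common value $\tau$ because $\sum_l\tau_le_l\in\R\one$. According to the cyclic orientation of the bijection, $F$ is a single exponential times $\Phi_3(sz,\tau h)$ or $-\Phi_3(sz,-\tau h)$, with $\Phi_3$ as in \eqref{eq:Phi3}.

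We claim that
\begin{equation}\label{eq:b}
\dd([X],[Y])\le\norm{\beta_b(X)-\beta_b(Y)} .
\end{equation}
Neither side changes if we exchange $X$ and $Y$, permute rows, or add one vector to all six rows. Renaming $\tau$ if necessary, we may thus assume that
\[
X(z,h)=(sz_1,\ sz_2+\tau h_1,\ sz_3+\tau h_1+\tau h_2),\qquad Y(z,h)=X(z,h)+\tau h .
\]
Matching $y_i$ with $x_i$ costs $2\tau^2$. Matching $y_i$ with $x_{i+1}$ cyclically leaves the differences $s(z_i-z_{i+1})$, and costs $6s^2$. So $\dd([X],[Y])^2\le\min(2\tau^2,6s^2)$. On the other hand,
\[
Xb+s\one=(0,0,3s+\tau),\qquad Yb+s\one=(0,\tau,3s).
\]
The matchings of these two vectors cost $2\tau^2$, $18s^2$, or $(3s+\tau)^2+\tau^2+9s^2$. The least cost is $\min(2\tau^2,18s^2)$, which proves \eqref{eq:b}. Of course \eqref{eq:b} also holds when $[X]=[Y]$.

\step{3) Arbitrary pairs.}
We conclude with a linear error bound, in the spirit of the piecewise linear argument of \cite{fsw}. Let $X,Y\in\R^{3\times4}$ and $\delta=\norm{\beta_{A'}(X)-\beta_{A'}(Y)}$. For suitable $\Pi_k\in S_3$, $\delta$ is the norm of the image of $(X,Y)$ under the linear map
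\[
(X,Y)\mapsto\big(Ya'_k-\Pi_kXa'_k\big)_{k=1}^{20}.
\]
There are finitely many such maps, and each is bounded below on the orthogonal complement of its kernel. So there is $C$, depending only on $A'$, and there is a pair $(X',Y')$ in the kernel with $\norm{X-X'}+\norm{Y-Y'}\le C\delta$.

This pair has $\beta_{A'}(X')=\beta_{A'}(Y')$, so it satisfies \eqref{eq:b}. The map $\beta_b$ is $\norm b$-Lipschitz. With $C'=(1+\norm b)C$, the triangle and Cauchy--Schwarz inequalities give
\[
\dd([X],[Y])\le\norm{\beta_b(X)-\beta_b(Y)}+C'\delta\le\sqrt{1+(C'/R)^2}\ \norm{\beta_A(X)-\beta_A(Y)} .
\]
Thus $L_3(A)\ge1-\varepsilon$ when $R$ is large enough.
\end{proof}

\section{Conclusion}

For two rows, the equivalence with phase retrieval makes the lower Lipschitz constant of the sorting encoder equal to the distance from the key to the non-universal keys. This link is lost in two stages. For three rows the constant can jump, but it stays bounded away from zero near every universal key. From four rows on, injectivity itself can be destroyed by an arbitrarily small change of the key. To guarantee stable injectivity for $n$ rows by injectivity alone, one needs injectivity for $\Theta(2^n)$ rows.

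We have not determined $M(n)$ exactly for $n\ge5$, where our bounds differ by the factor $4/3$. Our examples of unstable universal keys require $d\ge6$, and we do not know whether there is one in the plane. They are also highly redundant, so they do not decide whether Corollary \ref{cor:generic} extends to $n\ge4$.

\begin{thebibliography}{99}

\bibitem{bcmn} A.~S. Bandeira, J.~Cahill, D.~G. Mixon, and A.~A. Nelson, ``Saving phase: Injectivity and stability for phase retrieval,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~37, 2014.

\bibitem{balwan} R.~Balan and Y.~Wang, ``Invertibility and robustness of phaseless reconstruction,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~38, 2015.

\bibitem{bce} R.~Balan, P.~Casazza, and D.~Edidin, ``On signal reconstruction without phase,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~20, 2006.

\bibitem{balan13} R.~Balan, ``Stability of phase retrievable frames,'' arXiv:1308.5465, 2013.

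\bibitem{bhs} R.~Balan, N.~Haghani, and M.~Singh, ``Permutation invariant representations with applications to graph deep learning,'' arXiv:2203.07546, 2022.

\bibitem{btw} R.~Balan, E.~Tsoukanis, and M.~Wellershoff, ``Stability of sorting based embeddings,'' arXiv:2410.05446, 2024.

\bibitem{fsw} Y.~Sverdlov, Y.~Davidson, N.~Dym, and T.~Amir, ``FSW-GNN: A bi-Lipschitz WL-equivalent graph neural network,'' preprint, 2024.

\bibitem{tsou} E.~Tsoukanis, ``Distortion of random max filters over reflection groups,'' arXiv:2611.00305, 2026.

\bibitem{bt} R.~Balan and E.~Tsoukanis, ``Relationships between the phase retrieval problem and permutation invariant embeddings,'' arXiv:2306.13111, 2023.

\bibitem{renyi} A.~R\'enyi, ``On projections of probability distributions,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~3, 1952.

\bibitem{hsw} M.~Holler, A.~Schl\"uter, and B.~Wirth, ``Dimension reduction, exact recovery, and error estimates for sparse reconstruction in phase space,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~70, 2024.

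\bibitem{dwtlb} N.~Dym, M.~Wellershoff, E.~Tsoukanis, D.~Levy, and R.~Balan, ``Quantitative bounds for sorting-based permutation-invariant embeddings,'' arXiv:2510.22186, 2025.

\bibitem{mps} J.~Matou\v{s}ek, A.~P\v{r}\'iv\v{e}tiv\'y, and P.~\v{S}kovro\v{n}, ``How many points can be reconstructed from $k$ projections?'' \emph{SIAM J. Discrete Math.}, vol.~22, 2008.

\bibitem{ls} C.~G. Lester and R.~H. S{\o}rensen, ``How many sorted projections determine any $n$ points in $\R^k$?'' arXiv:2611.06470, 2026.

\bibitem{dp} P.~Dulio and S.~M.~C. Pagani, ``Stability results for sets of uniqueness in binary tomography,'' \emph{MATEC Web of Conferences}, 2016.

\bibitem{bl} G.~Bianchi and M.~Longinetti, ``Reconstructing plane sets from projections,'' \emph{Discrete Comput. Geom.}, vol.~5, 1990.

\bibitem{cimp} J.~Cahill, J.~W. Iverson, D.~G. Mixon, and D.~Packer, ``Group-invariant max filtering,'' arXiv:2205.14039, 2022.

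\end{thebibliography}

\end{document}
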